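\documentclass[11pt]{amsart}
\usepackage[a4paper,left=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Regular polygons on the boundary of the diagram $(\lambda_1,\mu_1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest value of the first non-trivial Neumann eigenvalue $\mu_1$ among plane convex sets with given area and given first Dirichlet eigenvalue $\lambda_1$. Ftouhi and Henrot conjectured that the maximizers other than the disc are polygons, and that every regular polygon is a maximizer. We prove both statements in a neighbourhood of the disc. In particular, for every large $N$, the regular $N$-gon is the unique maximizer among all convex sets sharing its area and its $\lambda_1$, with no restriction on the number of sides. We also find the slope of the upper boundary of the Blaschke--Santal\'o diagram at the disc, and the next term, which has order $5/3$.
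\end{abstract}

\maketitle

\section{Introduction}

Take a regular polygon and record its area, its first Dirichlet eigenvalue $\lambda_1$ and its first non-trivial Neumann eigenvalue $\mu_1$. Can we increase $\mu_1$, for instance by adding sides or rounding corners, while keeping convexity and the two other numbers? What do the best convex sets look like for other values of $\lambda_1$? Both questions concern the Blaschke--Santal\'o diagram
$$\mathcal E^C=\{(x(\Omega),y(\Omega)):\Omega\in\mathcal K\},\qquad x(\Omega)=|\Omega|\lambda_1(\Omega),\quad y(\Omega)=|\Omega|\mu_1(\Omega),$$
where $\mathcal K$ is the class of non-empty bounded open convex subsets of the plane. By the Faber--Krahn and Szeg\H o--Weinberger inequalities, the disc gives its upper left vertex $A=(x_*,y_*)$. Ftouhi and Henrot \cite[Theorem 3.1]{FH} proved that the problem describing the upper boundary,
\begin{equation}\label{pb}
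y^+(\ell)=\max\{y(\Omega):\Omega\in\mathcal K,\ x(\Omega)=\ell\},\qquad \ell>x_*,
\end{equation}
has a solution. From numerical experiments they conjectured that its solutions are polygons, and that each regular polygon $P_N$ is a solution. These are the first two items of \cite[Conjecture 1]{FH}.

Much is now known when the number of sides is prescribed. The recent preprints \cite{Li,Wa} prove the polygonal Faber--Krahn inequality, and Luo and Xie \cite{LX} show that $P_N$ maximizes $y$ among polygons with at most $N$ sides. Expansions of $x(P_N)$ and $y(P_N)$ are given in \cite{BGMR} and \cite{LX}. In \eqref{pb}, however, the competitors may be curved or have any number of sides, and the problem itself has to select $N$. Such a selection was found for a functional of area and perimeter by Bianchini and Henrot \cite{BH}. Lamboley, Novruzi and Pierre \cite{LN,LNP} proved that optimal convex shapes are polygonal when the second shape derivative has a suitable sign on localized perturbations. Here the contributions of $\lambda_1$ and $\mu_1$ to that derivative have opposite signs, and near the disc they cancel to leading order.

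We use the following notation. The unit disc is $\D$, the mean value on it is $\fint$, and its eigenvalues are $\lambda=j_{0,1}^2\approx5.783$ and $\mu=(j'_{1,1})^2\approx3.390$. Thus $A=(\pi\lambda,\pi\mu)$. With $\zeta$ the Riemann zeta function, we set
$$\alpha_0=\frac1{\mu-1},\qquad \gamma=\frac{2\mu^2+\mu+\lambda}{2(\mu-1)},\qquad \tau=\frac{5\zeta(5)}{3\zeta(3)}.$$
The letters $c,C$ denote positive constants which may change from line to line.

Our answers to the opening questions are as follows.
\begin{itemize}
\item For $\ell$ close to $x_*$, every solution of \eqref{pb} is a polygon (Theorem \ref{thmpoly}).
\item With $\vartheta=1-x_*/\ell$, we have $y_*/y^+(\ell)=1+\alpha_0\vartheta+(\Gamma+o(1))\vartheta^{5/3}$ for an explicit $\Gamma>0$ (Theorem \ref{thmasy}).
\item For all large $N$, the only convex sets with $x(\Omega)\ge x(P_N)$ and $y(\Omega)\ge y(P_N)$ are the regular $N$-gons (Theorem \ref{thmreg}). This is the main result.
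\end{itemize}
So the second item of the conjecture holds with at most finitely many exceptions. The thresholds are not explicit, and we do not treat small $N$.

In Section \ref{secdisc} we transplant both eigenvalue problems conformally to the disc, as Szeg\H o did \cite{Sz}, and expand them in terms of the curvature measure. The leading term is an energy for measures on the circle. In Section \ref{seccirc} we show that its minimizers are $N$ equal and equidistant masses, by the linear programming method of Cohn and Kumar \cite{CK} and classical band-limited interpolation \cite{Va}. In Section \ref{secreg} we absorb all the remaining terms in the excess energy. This strategy is familiar in crystallization, see \cite{Th}.

\section{The diagram near the disc}\label{secdisc}

\subsection{Conformal coordinates}
The conformal maps $f$ of $\D$ onto convex domains with $f'(0)=1$ are exactly those given by
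$$\log f'(z)=-2\int\log(1-ze^{-i\theta})\,d\nu(\theta),$$
where $\nu$ is a probability measure on the circle. This is the Herglotz formula for $1+zf''/f'$, see \cite{Du}. A bounded image is a polygon if and only if $\nu$ has finite support. The uniform measure $\nu_\infty$ gives the disc, and the uniform measure $\nu_N$ on the $N$-th roots of unity gives $P_N$. We put $c_k=\int e^{-ik\theta}d\nu$ and
\begin{equation}\label{psi}
\psi=\sum_{k\ne0}\frac{2c_k}{|k|}r^{|k|}e^{ik\theta},\qquad \rho=e^\psi,\qquad a=\fint\rho,\qquad E_j=\sum_{k\neq0}\frac{|c_k|^2}{|k|^j}.
\end{equation}
Then $\rho=|f'|^2\ge1/16$, $a\ge1$ and $|\Omega|=\pi a$. The eigenvalues of $\Omega=f(\D)$ are those of $\D$ with the mass density $\rho$.

Given $\Omega\in\mathcal K$, we take for $f(0)$ a point of maximal conformal radius, and we rescale. This gives $c_1=0$. Moreover
\begin{equation}\label{conv}
E_5\to0\quad\text{when } x(\Omega)\to x_*\text{ or } y(\Omega)\to y_*.
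\end{equation}
Indeed, at unit area the minimal width $w$ stays bounded below, since $\lambda_1\ge\pi^2/w^2$ and $\mu_1\le\pi^2w^2$ \cite[Proposition 3.4]{FH}. By Blaschke's theorem, the continuity of the eigenvalues on $\mathcal K$ and the equality cases of the two classical inequalities, $\Omega$ tends to a disc. Then $f(0)$ tends to its centre, and each $c_k$, $k\ne0$, tends to $0$ by Carath\'eodory's theorem. As $|c_k|\le1$, \eqref{conv} follows.

We also use the definitions \eqref{psi} for arbitrary complex sequences $(c_k)_{k\ne0}$.

\begin{definition}
Given a constant $C_0$, a sequence is \emph{$n$-small} if $E_5\le C_0n^{-5}$ and $\sum_{0<|k|\le K}|c_k|^2\le C_0K/n$ for all $K\ge n$. We then write $\bar E=E_3+n^{-5}$.
\end{definition}

\begin{lemma}\label{lemsmall}
For a probability measure, the first condition implies the second, with a larger constant. For $n$-small sequences we have, uniformly as $n\to\infty$,
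$$E_3\le Cn^{-3},\qquad \sum_{k\ne0}\frac{|c_k|}{|k|^3}\le Cn^{-5/2}\log n,\qquad |\psi|\le Cn^{-1/2}\log\frac e{1-r},$$
$$\fint|\psi|^2e^{4|\psi|}\le C\bar E,\qquad \fint|\psi|^3e^{|\psi|}=o(\bar E).$$
\end{lemma}

\begin{proof}
The function $K^{-1}\sum_ke^{-|k|/K}e^{ik\theta}$ is the periodization of $2/(1+K^2\theta^2)$, so it decreases with $K$. Integrating against $\nu\otimes\nu$, we get for $K\ge n$
$$\sum_k|c_k|^2e^{-|k|/K}\le\frac Kn\sum_k|c_k|^2e^{-|k|/n}\le C\frac Kn(1+n^5E_5).$$
This is the first claim. On a dyadic block $K\le|k|<2K$, an $n$-small sequence satisfies $\sum|c_k|^2\le C\min(K/n,K^5/n^5)$, hence $\sum|c_k|\le CKn^{-1/2}\min(1,K^2/n^2)$. Summing over the blocks gives the next three bounds. In particular $\psi=o(1)$ for $r\le1-n^{-20}$, and the remaining annulus contributes $O(n^{-10})$ to $\fint e^{8|\psi|}$. Since $\fint|\psi|^2\le4E_3$, the last two bounds follow.
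\end{proof}

\subsection{Expansion of the eigenvalues}
Let $U_0(r)$ and $V_0(r)e^{i\theta}$ be the first Dirichlet and Neumann eigenfunctions of $\D$, with $U_0,V_0\ge0$ and $\fint U_0^2=\fint V_0^2=1$. The usual Bessel identities give $U_0'(1)^2=\lambda$, $V_0(1)^2=1+\alpha_0$ and $V_0''(1)=(1-\mu)V_0(1)$. Hence
\begin{equation}\label{W0}
W_0:=V_0^2+\alpha_0U_0^2-1-\alpha_0=(\alpha_0\lambda-\mu)(1-r)^2+O((1-r)^3).
\end{equation}
We note that $\alpha_0\lambda-\mu<0$ and $2\gamma=\alpha_0\lambda-\mu+3\mu V_0(1)^2$.

\begin{proposition}\label{propexp}
There are holomorphic functions $X$, $G$, $Z=(Z_1,Z_2)$ of $\rho$ near $1$ in $L^{3/2}(\D)$, real for real $\rho$, such that for $\rho=|f'|^2$
\begin{equation}\label{xy}
\frac{x_*}{x(\Omega)}=X,\qquad\frac{y_*}{y(\Omega)}=1+\alpha_0(1-X)+G+|Z|.
\end{equation}
For $n$-small sequences, uniformly as $n\to\infty$, they have the following properties.
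\begin{enumerate}
\item[(i)] $Z=\fint\psi V_0^2(\cos2\theta,\sin2\theta)+O(\bar E)$, and
$$X=1-\sum_{k\ge1}d_kc_kc_{-k}+o(\bar E),\qquad G=\sum_{k\ge1}e_kc_kc_{-k}+o(n^{-5}).$$
Here $d_k>0$ and $e_k>0$ for $k\ge2$, while $k^3d_k\to4$ and $k^5e_k\to4\gamma$.
\item[(ii)] The differentials of $X,G,Z$ at $\rho$ have the form $h\mapsto\fint hw$, with $w$ continuous on $\overline\D$. On $\partial\D$ we have $w_X=-1+o(1)$, $w_G=o(n^{-2})$ and $w_Z=O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Construction.} On the functions of $H^1(\D)$ with zero mean, define a bilinear form and an operator $T$ by
$$(v,w)=\frac1\mu\fint\nabla v\cdot\nabla w,\qquad(Tv,w)=\fint\rho vw-\frac1a\fint\rho v\fint\rho w.$$
For $\rho=|f'|^2$ the eigenvalues of $T$ are the numbers $\mu/\mu_j(\Omega)$. The operator $T_1$ obtained for $\rho=1$ has the double top eigenvalue $1$, with orthonormal eigenvectors $f_1=\sqrt2V_0\cos\theta$ and $f_2=\sqrt2V_0\sin\theta$. Let $R\ge0$ be zero on their span and $(1-T_1)^{-1}$ on its orthogonal complement. Put $S=T-T_1$, so that $\|S\|\le C\|\rho-1\|_{3/2}$. Integrating on a small circle around $1$, set
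$$(\mathsf A_m)_{jl}=-\frac1{2\pi i}\oint z^m\big((T-z)^{-1}f_j,f_l\big)\,dz,\qquad \mathsf Y=\mathsf A_0^{-1/2}\mathsf A_1\mathsf A_0^{-1/2}.$$
The eigenvalues of $\mathsf Y$ are the two eigenvalues of $T$ near $1$. The resolvent identity gives
\begin{equation}\label{pert}
\mathsf Y_{jl}=\delta_{jl}+(Sf_j,f_l)+(RSf_j,Sf_l)+O\big(\|S\|\max_m\|Sf_m\|^2\big).
\end{equation}
The same construction in $H_0^1(\D)$, with $\lambda$, $U_0$ and the form $\fint\rho vw$, gives a scalar which we call $aX$. We define $Y$, $Z$ and $G$ by
$$\frac{\mathsf Y}a=\begin{pmatrix}Y+Z_1&Z_2\\Z_2&Y-Z_1\end{pmatrix},\qquad G=Y+\alpha_0X-1-\alpha_0.$$
Then \eqref{xy} holds.

\textbf{Expansions.} By Lemma \ref{lemsmall}, $\|S\|\to0$, $a=1+O(\bar E)$ and $\|\rho-1-\psi\|_p\le Cn^{-3/p}$ for $1\le p\le2$. We take $p=11/10$. Then $\rho-1-\psi$ contributes $o(n^{-5/2})$ to $\|Sf_j\|$, while $\psi$ contributes $O(E_5^{1/2})$, by separation of variables. So the remainder in \eqref{pert} is $o(n^{-5})$. With the same error, we may replace $\rho-1$ by $\psi$ in the terms quadratic in $\rho-1$.

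The terms linear in $\rho-1$ are $\fint W_0(\rho-1)$ in $aG$, $\fint(U_0^2-1)(\rho-1)$ in $a(X-1)$, and $\fint(\rho-1)V_0^2(\cos2\theta,\sin2\theta)$ in $aZ$. The formula for $Z$ follows. In the two radial integrals we replace $\rho-1$ by $\psi^2/2$, with an error $o(\bar E)$. For $G$ the error is even $O(n^{-11/2}\log n)$, because $|W_0\psi|\le C\sum|c_k||k|^{-3}$ by \eqref{W0}. The resulting quadratic forms are invariant under rotations, so they are diagonal.

\textbf{Coefficients.} For $k\ge2$ we have found
$$\frac{k^2}4d_k=\fint(1-U_0^2)r^{2k}-s_k,\qquad\frac{k^2}4e_k=\fint W_0r^{2k}+\alpha_0s_k+s_k^++s_k^-.$$
Here $0\le s_k\le Ck^{-2}\fint r^{2k}U_0^2\le Ck^{-5}$ comes from the Dirichlet operator $R$, and
$$s_k^\pm=\sup_{g\perp1,f_1,f_2}\frac{\mu\,|\fint r^kV_0e^{i(1\pm k)\theta}\bar g|^2}{\fint|\nabla g|^2-\mu\fint|g|^2}\ge0.$$
Set $r=e^{-\eta/k}$ and let $k\to\infty$. Up to a factor, the optimal profile tends to the solution $(1+\eta)e^{-\eta}/2$ of $g-g''=e^{-\eta}$, $g'(0)=0$, and $k^3s_k^\pm\to\frac34\mu V_0(1)^2$. With \eqref{W0}, this gives the two limits.

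Rayleigh's formula (see \cite{PS}) states that for the domain $r<1+t\cos k\theta+O(t^2)$,
$$x/x_*=1+t^2\big(1+j_{0,1}J_k'(j_{0,1})/J_k(j_{0,1})\big)+o(t^2),$$
and that the coefficient of $t^2$ is positive for $k\ge2$. Thus $d_k>0$.

For $e_k$, observe that $V_0(r)/(rV_0(1))$ is a convex function of $r^2$ on $[0,1]$, because $J_3>0$ on $(0,j'_{1,1}]$. At $1$ it has value $1$ and slope $-1/2$. Hence $V_0\ge V_0(1)r(3-r^2)/2\ge V_0(1)r\sqrt{2-r^2}$. It follows that $W_0\ge-V_0(1)^2(1-r^2)^2$ and
$$\fint W_0r^{2k}\ge-\frac{2V_0(1)^2}{(k+1)(k+2)(k+3)}.$$
The choice $g=z^{k+1}$ gives $s_k^+\ge\mu V_0(1)^2/(2(k+1)(k+2)^2)$. For $k\ge3$ the choice $g=\bar z^{k-1}$ gives the same bound for $s_k^-$, so $e_k>0$ because $\mu>2$. For $k=2$ we conclude from $\mu/96>1/30$.

\textbf{Differentials.} The derivative of $((T-z)^{-1}f_j,f_l)$ in the direction $h$ is $-\fint hg_jg_l$, where $g_j$ is $(T-z)^{-1}f_j$ minus its $\rho$-mean. By elliptic regularity, $T$ also acts on continuous functions, and $S$ has a small norm there. So the resolvent is uniformly bounded in the supremum norm on our circle, and for fixed $1<p\le2$
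\begin{equation}\label{sup}
\Big\|g_j-\frac{f_j}{1-z}\Big\|_\infty\le C\sum_{k\ne0}\frac{|c_k|}{|k|^3}+C\|\rho-1-\psi\|_p.
\end{equation}
We used that the Neumann inverse of $-\Delta$ has norm at most $m^{-2}$ in $L^\infty$ on the angular mode $m\ne0$, by the maximum principle. With $p=11/10$, we see that the densities $w$ are within $o(n^{-2})$ of their values at $\rho=1$. These values are $U_0^2-1$ for $X$ and $W_0$ for $G$, which proves (ii).
\end{proof}

Taking $n=E_5^{-1/5}$, we obtain in particular for a probability measure
\begin{equation}\label{coer}
G\ge cE_5\qquad\text{if $c_1=0$ and $E_5$ is small.}
\end{equation}

\subsection{The maximizers are polygons}
As in \cite{LN,LNP}, we perturb a maximizer near an accumulation point of the support of its curvature.

\begin{theorem}\label{thmpoly}
There exists $\ell_0>x_*$ such that, for $x_*<\ell<\ell_0$, every solution of \eqref{pb} is a polygon.
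\end{theorem}

\begin{proof}
Let $\nu$ correspond to a solution, and let $n=E_5^{-1/5}$. By \eqref{conv}, $n$ is large, and $n^{-5}\le E_3\le Cn^{-3}$. Suppose that the support of $\nu$ has an accumulation point $z_0$. Let $\varphi_1,\varphi_2$ be $\cos2\theta,\sin2\theta$ minus their $\nu$-means. Consider
$$\nu_{s,t}=\nu+s_0(\nu_\infty-\nu)+(s_1\varphi_1+s_2\varphi_2+t\varphi)\nu,$$
where $\varphi$ is bounded and $\int\varphi\,d\nu=0$. For small real parameters with $s_0\ge0$, this is a probability measure. The associated convex set is bounded, by the bound on $\psi$ in Lemma \ref{lemsmall}.

\textbf{Derivatives in $s$.} The coefficients of $\varphi_1\nu$ and $\varphi_2\nu$ differ from those of $\cos2\theta\,\nu_\infty$ and $\sin2\theta\,\nu_\infty$ by $n$-small sequences. So, for complex $|s_0|\le1$ and $|s_1|,|s_2|\le n^{-5/2}$, the coefficients of $\nu_{s,0}$ are $n$-small, with $\bar E\le CE_3$. Cauchy's estimates, applied to Proposition \ref{propexp}(i), give at the origin
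\begin{gather*}
cE_3\le\partial_0X\le CE_3,\qquad\partial_0G\le-cn^{-5},\qquad\partial_0Z=-Z+O(E_3),\\
\partial_jX=O(n^{-1/2}),\qquad\partial_jG=O(n^{-5/2}),\qquad\partial_jZ_l=b\,\delta_{jl}+o(1),
\end{gather*}
for $j,l\in\{1,2\}$, with $b=\frac12\fint r^2V_0^2$.

\textbf{Derivatives in $t$.} Let $\dot\psi=-4\int\log|z-e^{i\theta}|\,\varphi\,d\nu$. The density is multiplied by $e^{t\dot\psi}$. Since $|\dot\psi|\le C\|\varphi\|_\infty(1+|\psi|)$, it is analytic in $(s,t)$ near $0$, with values in $L^{3/2}$. The measures $\varphi\nu$ supported in a given arc around $z_0$ form a space of infinite dimension. We can therefore choose one with
$$\partial_t(X,G,Z)=0,\qquad\fint\rho\dot\psi^2=1.$$

Now let the arc shrink, with $\nu$ fixed. The functions $\dot\psi$ are harmonic on the Riemann sphere off the arc, invariant under $z\mapsto1/\bar z$, zero at $0$, and bounded in $L^2$. Any limit is an $L^2$ function on the sphere, harmonic off $z_0$. Its Laplacian is a multiple of $\delta_{z_0}$ with zero mass, so the limit vanishes. Thus $\dot\psi\to0$ locally uniformly off $z_0$. It follows that $\pi^{-1}\rho\dot\psi^2$ tends weakly to $\delta_{z_0}$ and, by H\"older's inequality, that $\rho\dot\psi\to0$ in $L^{3/2}$. Therefore $\partial_t^2(X,G,Z)$ tends to $(w_X,w_G,w_Z)(z_0)$. For a short enough arc,
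$$\partial_t^2X=-1+o(1),\qquad\partial_t^2G=o(n^{-2}),\qquad\partial_t^2Z=O(1).$$

\textbf{Conclusion.} We solve the equations $X(\nu_{s,t})=X(\nu)$ and $Z(\nu_{s,t})=(1-s_0)Z(\nu)$ for $s$. Their Jacobian in the variables $(E_3s_0,s_1,s_2)$ is bounded. Up to $o(1)$ it is triangular, with diagonal entries at least $c$. The implicit function theorem gives $s(t)$ with
$$s'(0)=0,\qquad s_0''(0)\ge c/E_3,\qquad s_1''(0),\ s_2''(0)=O(1).$$
In particular $s_0(t)>0$ for small $t\ne0$. Along this curve $G'(0)=0$ and
$$G''(0)\le-cn^{-5}/E_3+o(n^{-2})<0.$$
So $X$ is constant, $G$ decreases and $|Z|$ does not increase. By \eqref{xy}, this contradicts maximality.
\end{proof}

\section{A problem for measures on the circle}\label{seccirc}

\subsection{The model energy}
Fix a large integer $N$, and write $\xi=N\theta$ and $\kappa=k/N$. We view $\nu$ as a $2\pi N$-periodic measure on the line with mass $N$ per period, so that $\nu_N=\sum_j\delta_{2\pi j}$. We denote by $\langle F\rangle$ the Lebesgue mean over a period, and we put $\E F(t)=N^{-1}\int_{[0,2\pi N)}F\,d\nu$. With $\hat h(\kappa)=\frac1{2\pi}\int h(\xi)e^{-i\kappa\xi}d\xi$, we have $h*\nu=\sum_k\hat h(\kappa)c_ke^{i\kappa\xi}$. For a multiplier $\sigma$ we set
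$$I[\sigma]=\sum_{k\ne0}\sigma(\kappa)|c_k|^2-\sum_{j\ne0}\sigma(j),\qquad\text{so that}\qquad I[\hat h]=\E\,h*\nu(t)-h*\nu_N(0).$$
The excess energy of $\nu$ is $\cD=I[\,|\kappa|^{-5}-\tau|\kappa|^{-3}]$.

\begin{lemma}\label{lemLP}
For every probability measure,
$$\cD=\sum_{0<|k|<N}g(\kappa)|c_k|^2+\E\,h_**\nu(t),$$
where $g$ and $h_*$ do not depend on $N$ or $\nu$, and
$$g(\kappa)\ge c\,\frac{(1-|\kappa|)^3}{|\kappa|^5},\qquad\lim_{\kappa\to0}|\kappa|^5g(\kappa)=1,\qquad h_*(\xi)\ge c\,\frac{1-\cos\xi}{1+\xi^4}.$$
In particular $\cD\ge0$, with equality only for the rotations of $\nu_N$.
\end{lemma}

\begin{proof}
For $\eta>0$, the kernel $h_\eta=2(1-\cos\xi)/(\xi^2+\eta^2)$ vanishes on $2\pi\mathbb Z$, and
$$\eta\hat h_\eta=\sinh(\eta(1-|\kappa|)_+)-(\cosh\eta-1)e^{-\eta|\kappa|}.$$
Hence
\begin{equation}\label{lap}
I[e^{-\eta|\kappa|}]=\frac\eta{\cosh\eta-1}\Big(\sum_{0<|k|<N}\frac{\sinh(\eta(1-|\kappa|))}\eta|c_k|^2-\E\,h_\eta*\nu(t)\Big).
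\end{equation}
We integrate this against $(\eta^4-12\tau\eta^2)\,d\eta/24$ on $(0,\infty)$. This gives the identity, with
$$g=\int\frac{\sinh(\eta(1-|\kappa|))}\eta\,d\varpi,\qquad h_*=-\int h_\eta\,d\varpi,\qquad d\varpi=\frac{\eta^3(\eta^2-12\tau)}{24(\cosh\eta-1)}\,d\eta.$$
The total mass of $\varpi$ is $10\zeta(5)-6\tau\zeta(3)=0$. Its density changes sign once, from negative to positive, so $\int\eta^{2j}d\varpi>0$ for $j\ge1$. Expanding $\sinh$ gives $g\ge c(1-|\kappa|)^3$, and the behaviour at large $\eta$ gives $g\sim|\kappa|^{-5}$ at $0$. Using the zero mass again,
$$h_*=2(1-\cos\xi)\int\frac{(\eta^2-12\tau)\,d\varpi}{(\xi^2+\eta^2)(\xi^2+12\tau)}\ge c\,\frac{1-\cos\xi}{1+\xi^4}.$$
If $\cD=0$, then $\nu$ is carried by a translate of $2\pi\mathbb Z$ and $c_k=0$ for $0<k<N$. Its masses are therefore equal.
\end{proof}

The two properties of $g$ show at once that the low frequencies may be modified.

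\begin{corollary}\label{corlow}
There is an absolute constant $b_0>0$ with the following property. Fix $k_0$ and $b>0$. Let $\sigma$ be supported in $|\kappa|\le1/4$, with $|\kappa|^5\sigma\ge-b_0$ for $|k|>k_0$ and $|\kappa|^5\sigma\ge b-1$ for $2\le|k|\le k_0$. If $c_1=0$ and $N$ is large, then $\cD+I[\sigma]\ge c\cD$.
\end{corollary}

\subsection{The upper boundary near the point $A$}

\begin{theorem}\label{thmasy}
As $\vartheta=1-x_*/\ell$ decreases to $0$,
$$\frac{y_*}{y^+(\ell)}=1+\alpha_0\vartheta+(\Gamma+o(1))\vartheta^{5/3},\qquad\Gamma=\frac{4\gamma\zeta(5)}{(4\zeta(3))^{5/3}}\approx2.04.$$
\end{theorem}

\begin{proof}
For $0\le s\le1$, the measure $s\nu_N+(1-s)\nu_\infty$ has $Z=0$ by symmetry, and
\begin{equation}\label{reg}
1-X=(4\zeta(3)s^2+o(1))N^{-3},\qquad G=(4\gamma\zeta(5)s^2+o(1))N^{-5}.
\end{equation}
Take the largest $N$ such that $1-X(\nu_N)\ge\vartheta$. Then $\vartheta\sim4\zeta(3)N^{-3}$, and some $s=1-o(1)$ gives a competitor in \eqref{pb}. So a maximizer satisfies $G+|Z|\le(4\gamma\zeta(5)+o(1))N^{-5}$.

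By \eqref{conv} and \eqref{coer}, the coefficients of the maximizer are $N$-small. Define an even multiplier $\sigma$ by
$$N^5e_k-\gamma\tau N^3d_k=4\gamma(\kappa^{-5}-\tau\kappa^{-3}+\sigma(\kappa)).$$
By Proposition \ref{propexp}(i), the part of $\sigma$ in $|\kappa|>1/4$ contributes $o(1)$ to the sums, and the other part satisfies the hypotheses of Corollary \ref{corlow}. Thus
$$N^5G-\gamma\tau N^3\vartheta\ge4\gamma(\zeta(5)-\tau\zeta(3))-o(1),$$
that is, $N^5G\ge4\gamma\zeta(5)-o(1)$. We conclude by \eqref{xy}.
\end{proof}

For $s=1$, formula \eqref{reg} agrees with the expansions in \cite{BGMR} and \cite[Theorem 2.8]{LX}.

\subsection{Stability estimates}
A measure with small excess need not be close to a single rotation of $\nu_N$, since the phase of the lattice can drift slowly. We therefore look at $\nu$ from a point $t$ chosen according to $\nu$. Put
$$\cS=\cD+\big|I[\,|\kappa|^{-3}]\big|,\qquad M=1+\sqrt{N\cD},\qquad[h]=\max_{j\le2}\sup_\xi(1+|\xi|)^8|h^{(j)}(\xi)|.$$
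We fix an even Schwartz function $\chi$ such that $0\le\hat\chi\le1$, $\hat\chi=1$ on $[-\frac14,\frac14]$, $\hat\chi=0$ outside $[-\frac34,\frac34]$, and $\sum_j\hat\chi(\kappa+j)=1$. Then $\chi(2\pi j)=\delta_{j0}$ and $\chi*\nu_N=1$. We also fix a smooth $\chi_0\ge0$, supported in $[-2\pi,2\pi]$, with $\chi_0*\nu_N=1$.

\begin{definition}
A \emph{field of size $L$} is an expression
$$H(\xi)=h*\nu(\xi)+\sum_{0<|k|\le3N/4}\sigma(\kappa)c_ke^{i\kappa\xi},\qquad[h]\le L,\quad|\sigma(\kappa)|\le L|\kappa|^{-5/2}.$$
A superscript $0$ indicates that $\nu$ is replaced by $\nu_N$ in an expression.
\end{definition}

\begin{lemma}\label{lemfield}
A field of size $1$ satisfies
$$\text{\rm(a) }|H|\le CM,\quad\text{\rm(b) }|\E H(t)-H^0(0)|\le C\cS,\quad\text{\rm(c) }\E|H(t)-H^0(0)|^2\le CM\cS.$$
In particular $|I[\hat h]|\le C[h]\cS$. Estimate {\rm(c)} also holds for $H=h*\nu$ when $h$ is $1$-Lipschitz, supported in a fixed interval, and takes values in a Banach space.
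\end{lemma}

\begin{proof}
(a) By Lemma \ref{lemLP}, $\sum_{0<|k|\le3N/4}|\kappa|^{-5}|c_k|^2\le C\cD$. So the trigonometric sum $Q$ in $H$ is bounded by $CM$. Convolving $\nu$ with a non-negative Schwartz function which has spectrum in $[-\frac34,\frac34]$ and exceeds $1$ on $[-1,1]$, we see that unit intervals have mass at most $CM$. This gives (a). Moreover
$$|\E Q(t)|\le C\cD,\qquad\E|Q(t)|^2\le CM\langle|Q|^2+|Q'|^2\rangle\le CM\cD.$$
So $Q$ satisfies (b) and (c). The same holds for $h^\flat*\nu$, where $h^\flat=\sum_jh(2\pi j)\chi(\cdot-2\pi j)$, because
$$h^\flat*\nu(t)-h^\flat*\nu_N(0)=\sum_jh(2\pi j)\big(\chi*\nu(t-2\pi j)-1\big).$$
Subtracting $h^\flat$, we are reduced to $H=h*\nu$ with $h=0$ on $2\pi\mathbb Z$.

(c) Now $|h|\le C|\sin(\xi/2)|(1+|\xi|)^{-8}$, and Cauchy--Schwarz gives $|h*\nu|^2\le CM\,h_**\nu$. We conclude by Lemma \ref{lemLP}. Only one derivative of $h$ was used, and the argument applies to vector-valued kernels.

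(b) We may assume that $h$ is even. The sequence $b_j=h'(2\pi j)$ is then odd. Put $P=\sum_j2\pi jb_j$ and consider the Hermite interpolant
$$h^\sharp(\xi)=2(1-\cos\xi)\sum_j\frac{b_j}{\xi-2\pi j}.$$
Its transform vanishes for $|\kappa|\ge1$. For $|\kappa|<1$ it equals
$$\sum_jb_j\sin(2\pi j(1-|\kappa|))=P(1-|\kappa|)+O((1-|\kappa|)^3).$$
The function $h-h^\sharp$ has double zeros on $2\pi\mathbb Z$. Since $\sum b_j=\sum j^2b_j=0$, the sum defining $h^\sharp$, without the term of the pole nearest to $\xi$, is $P\xi^{-2}+O(\xi^{-4})$ at infinity. Hence $|h-h^\sharp+Ph_1|\le Ch_*$, and
$$I[\hat h]=P\,\mathcal T+O(\cD),\qquad\mathcal T=\sum_{0<|k|<N}(1-|\kappa|)|c_k|^2-\E\,h_1*\nu(t).$$
To bound $\mathcal T$, we integrate \eqref{lap} against $\eta^4d\eta/24$. The multiplier obtained is $10\zeta(5)(1-|\kappa|)+O(g)$, and the kernel is $10\zeta(5)h_1+O(h_*)$. So
$$10\zeta(5)\mathcal T=I[\,|\kappa|^{-5}]+O(\cD)=\tau I[\,|\kappa|^{-3}]+O(\cD)=O(\cS).\qedhere$$
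\end{proof}

In particular, the function $\omega=\chi_0*\nu-1$ satisfies
\begin{equation}\label{omega}
\langle\omega^2\rangle=I[\,|\hat\chi_0|^2]\le C\cS.
\end{equation}
The point of the next statement is that the error is of order $\cS$ and not $\sqrt\cS$.

\begin{corollary}\label{corCB}
Let $H$ be a vector of a fixed number of real fields of size $C$. Let $\cF$ have $C^2$ norm at most $L$ on a ball containing the values of $H$ and $H^0$. Then, for $|\xi|\le2\pi$,
$$|\E\cF(H(t+\xi))-\cF(H^0(\xi))|+|\langle\cF(H)\rangle-\langle\cF(H^0)\rangle|\le CLM^2\cS.$$
\end{corollary}

\begin{proof}
Bounded translates of fields are fields. Taylor's formula at $H^0(\xi)$, with (b) and (c), bounds the first term by $CLM\cS$. The identity $1=(1-\omega)\,\chi_0*\nu+\omega^2$ gives
$$\langle\cF(H)\rangle=\frac1{2\pi}\int\chi_0(\xi)\,\E\big[(1-\omega)\cF(H)\big](t+\xi)\,d\xi+\langle\omega^2\cF(H)\rangle.$$
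We apply the first bound, with $\chi_0*\nu$ as an additional field, and \eqref{omega}.
\end{proof}

\section{The regular polygons}\label{secreg}

We now use the coordinates $\theta=\xi/N$, $r=e^{-\eta/N}$, in which $\fint F=\frac2N\int_0^\infty r^2\langle F\rangle\,d\eta$. Set
$$\Psi=N\psi=\sum_{k\ne0}\frac{2e^{-|\kappa|\eta}}{|\kappa|}c_ke^{i\kappa\xi},\qquad\Phi=\sum_{k\ne0}\frac{(1+|\kappa|\eta)e^{-|\kappa|\eta}}{|\kappa|^3}c_ke^{i\kappa\xi}.$$
Then $-(\partial_\xi^2+\partial_\eta^2)\Phi=\Psi$, $\partial_\eta\Phi=0$ at $\eta=0$, and $\Psi^0=-4\log|1-e^{i\xi-\eta}|$. We fix a small $\eps>0$. Constants may depend on $\eps$, except those in exponents such as $N^{C\eps}$.

\subsection{Their eigenfunctions}
Let $\tilde\lambda,\tilde\mu$ be the two eigenvalues for the density $\rho^0$ of $P_N$. By symmetry the matrix $\mathsf Y$ is scalar. So the spectral projections of $U_0$ and $V_0e^{i\theta}$ are eigenfunctions for $\tilde\lambda$ and $\tilde\mu$. We multiply them by positive constants to obtain $u^0,v^0$ with $\fint\rho^0(u^0)^2=\fint\rho^0|v^0|^2=a^0$. By dihedral symmetry,
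$$u^0=U(r)+N^{-3}p^0,\qquad v^0=e^{i\theta}\big(V(r)+N^{-3}q^0\big),$$
where $U,V$ are real, and $p^0,q^0$ are $2\pi$-periodic in $\xi$ with zero mean. By \eqref{pert} and \eqref{sup}, the differences $\tilde\lambda-\lambda$, $\tilde\mu-\mu$, $u^0-U_0$ and $v^0-V_0e^{i\theta}$ are uniformly $O(N^{-3+\eps})$. So are $U-U_0$ and $V-V_0$.

\begin{lemma}\label{lemeig}
Let $\tilde q=q^0-\mu V_0(1)\Phi^0$. For $\phi=p^0$ and $\phi=\tilde q$ we have, in the variables $(\xi,\eta)$,
$$|\phi|+|\nabla\phi|+\min(1,\eta)^\eps|\nabla^2\phi|\le CN^{-1}e^{-\eta/2}.$$
\end{lemma}

\begin{proof}
Let $L=-(\partial_\xi+i/N)^2-\partial_\eta^2-\tilde\mu r^2N^{-2}$, and let $\Pi$ subtract the mean in $\xi$. The eigenvalue equation gives
$$Lq^0=\tilde\mu r^2\,\Pi\big[N(\rho^0-1)e^{-i\theta}v^0\big].$$
The densities $\rho^0$ are bounded in $L^4$, so $v^0$ is bounded in $C^1(\overline\D)$. Thus $e^{-i\theta}v^0=V_0(1)+O((1+\eta)/N)$, with gradient $O(1/N)$. From $\rho^0=e^{\Psi^0/N}$ we obtain
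$$|L\tilde q|+\min(1,\eta)|\nabla L\tilde q|\le CN^{-1}\eta^{-\eps/4}e^{-3\eta/4},\qquad\partial_\eta\tilde q=0\ \text{ at }\eta=0.$$
We multiply by $e^{\min(\eta,R)}\overline{\tilde q}$, integrate over one period, use Wirtinger's inequality in $\xi$, and let $R\to\infty$. This gives $\|e^{\eta/2}\tilde q\|_{H^1}\le C/N$. Local $W^{2,2/\eps}$ estimates then give the bound $CN^{-1}e^{-\eta/2}$ in $C^{1,1-\eps}$ up to the boundary. Interior Schauder estimates on balls of radius $\min(1,\eta)/2$, after subtracting an affine function, bound the second derivatives. The proof for $p^0$ is the same, with a Dirichlet condition, because $u^0=O(\eta/N)$.
\end{proof}

\subsection{Their optimality}

\begin{theorem}\label{thmreg}
There exists $N_0$ such that the following holds for all $N\ge N_0$. If $\Omega\in\mathcal K$ satisfies
$$|\Omega|\lambda_1(\Omega)\ge|P_N|\lambda_1(P_N)\qquad\text{and}\qquad|\Omega|\mu_1(\Omega)\ge|P_N|\mu_1(P_N),$$
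then $\Omega$ is a regular $N$-gon. In particular, up to similarity, $P_N$ is the unique solution of \eqref{pb} for $\ell=x(P_N)$.
\end{theorem}

\begin{proof}
By \eqref{conv}, $E_5$ is small. The hypotheses and \eqref{xy} give $G\le G^0$. By \eqref{coer} and \eqref{reg}, the coefficients of $\nu$ are $N$-small. Hence $\cD\le C$, $M\le C\sqrt N$ and $s:=a/a^0=1+O(N^{-3})$. We shall prove that $\cS=0$, which is enough by Lemma \ref{lemLP}.

Choose $\tau'\in\{\tau/2,3\tau/2\}$ such that $(\tau-\tau')I[\,|\kappa|^{-3}]\ge0$, and let $\alpha=\alpha_0+\gamma\tau'N^{-2}$. The numbers $s$ and $\tau'$ are kept fixed when $\nu$ is replaced by $\nu_N$.

\textbf{Step 1: test functions.} With convolutions in $\xi$, define
\begin{gather*}
p=(\chi p^0)*\nu,\qquad q=\mu V_0(1)\Phi+(\chi\tilde q)*\nu,\\
u=U+N^{-3}p,\qquad v=e^{i\theta}(V+N^{-3}q).
\end{gather*}
The two convolutions contain no frequency $|\kappa|\le1/4$. We modify the modes $2\le|k|\le k_0$, where $k_0$ will be fixed in Step 2. For these, we take for $N^{-3}p$ and $N^{-3}e^{i\theta}q$ the first-order corrections $RSU_0$ and $RS(V_0e^{i\theta})$ produced by the corresponding modes of $\psi$. The multipliers of $p$ and $q$ remain $O(|\kappa|^{-3})$ there.

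We have $u\in H_0^1(\D)$ and $v\in H^1(\D)$. For $\nu=\nu_N$ they are exactly the eigenfunctions $u^0,v^0$. Consider, with gradients taken in $\D$,
$$\cL=N^5\fint\Big(\rho\,(|v|^2+\alpha u^2-1-\alpha)-\frac s{\tilde\mu}|\nabla v|^2-\frac{\alpha s}{\tilde\lambda}|\nabla u|^2\Big).$$
Then $\cL^0=-N^5(1+\alpha)a$. The hypotheses say that $\lambda_1(\Omega)\ge\tilde\lambda/s$ and $\mu_1(\Omega)\ge\tilde\mu/s$. So the two Rayleigh principles give
\begin{equation}\label{ray}
\cL-\cL^0\le N^5\Big|\fint\rho v\Big|^2.
\end{equation}

Write $|v|^2+\alpha u^2-1-\alpha=W+N^{-3}w_1+N^{-6}w_2$, where
$$W=V^2+\alpha U^2-1-\alpha,\qquad w_1=2V\operatorname{Re}q+2\alpha Up,\qquad w_2=|q|^2+\alpha p^2.$$
For $\delta\in\{0,N^{-1/2}\}$, put $\Lambda=N^2W_0+\gamma\tau'(U_0^2-1)+\delta$. By \eqref{W0},
\begin{equation}\label{Lam}
|\Lambda|\le C(1+\eta)^2,\qquad\Lambda<0\ \text{ for }\eta\le1,\qquad N^2W-\Lambda=-\delta+O(N^{-1+\eps}).
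\end{equation}
The functions $\Psi,p,q$ have zero mean in $\xi$. Therefore, up to a term common to $\nu$ and $\nu_N$, we have $\cL=\cL_2+\cL_3$, where
\begin{multline*}
\cL_2=2\int_0^\infty\Big\langle r^2\Big(\frac{\Lambda\Psi^2}2+\Psi w_1+\frac{w_2}{N^2}\Big)\\
-\frac s{\tilde\mu}\Big(\Big|\partial_\xi q+\frac{iq}N\Big|^2+|\partial_\eta q|^2\Big)-\frac{\alpha s}{\tilde\lambda}\big((\partial_\xi p)^2+(\partial_\eta p)^2\big)\Big\rangle d\eta
\end{multline*}
and $\cL_3=2\int_0^\infty r^2\langle\cF_\eta(\Psi,p,q)\rangle\,d\eta$. Here, with $\psi=\Psi/N$,
\begin{multline}\label{F}
\cF_\eta=N^2\Big(e^\psi-1-\psi-\frac{\psi^2}2\Big)\Lambda\\
+N^2(e^\psi-1-\psi)\Big(N^2W-\Lambda+\frac{w_1}N\Big)+\frac{w_2}{N^2}(e^\psi-1).
\end{multline}

\textbf{Step 2: the quadratic part.} We claim that
\begin{equation}\label{quad}
\cL_2-\cL_2^0\ge c\,\cS.
\end{equation}
The left side is $I[\mathsf m]$ for an even multiplier $\mathsf m$. In $\cL_2$, replace $r^2\Lambda$ by $(\alpha_0\lambda-\mu)\eta^2-\gamma\tau'+\delta$, $r^2V$ by $V_0(1)$, $q$ by $\mu V_0(1)\Phi$, and $s/\tilde\mu$ by $1/\mu$. Drop $p$, $w_2$ and $iq/N$. Integration in $\eta$ then gives the multiplier
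$$\frac{\alpha_0\lambda-\mu+(6-3)\mu V_0(1)^2}{|\kappa|^5}-\frac{2\gamma\tau'-2\delta}{|\kappa|^3}=2\gamma\Big(\frac1{|\kappa|^5}-\frac{\tau'}{|\kappa|^3}\Big)+\frac{2\delta}{|\kappa|^3}.$$
By the choice of $\tau'$, it contributes at least $2\gamma\cD+c\,|I[\,|\kappa|^{-3}]|$. Let $2\gamma\sigma$ be $\mathsf m$ minus this multiplier. The errors made in $r^2\Lambda$ and $r^2V$ are $O(\eta(1+\eta)^2/N)$ and $O((1+\eta)/N)$.

For $k_0<|k|\le N/4$, we have $p=0$ and $q=\mu V_0(1)\Phi$ on the mode $k$. So $|\kappa|^5|\sigma|\le C/|k|$, with $C$ independent of $k_0$. For $2\le k\le k_0$, our choice of corrections gives $2N^{-5}\mathsf m(\kappa)\to e_k>0$. We can therefore fix $k_0$ so that Corollary \ref{corlow} applies to $\hat\chi(3\kappa)\sigma$.

It remains to see that $(1-\hat\chi(3\kappa))\sigma=\hat h$ with $[h]\le C/N$. Then \eqref{quad} follows from Lemma \ref{lemfield}. Here we may cut off the multipliers of $\Psi$ and $\Phi$ smoothly near $\kappa=0$. Each error term is an integral in $\eta$ of a convolution of two kernels. We measure these in Sobolev norms in $\xi$ with the weight $(1+|\xi|)^8$. Up to a factor $Ce^{-c\eta}$:
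\begin{itemize}
\item the kernel of $\Psi$ has norm $1$ in $L^2$ and $\eta^{-1/2}$ in $H^1$;
\item the kernel of $\Phi$ has norm $1$ in $H^2$, and its gradient has norm $1$ in $H^1$;
\item $\chi p^0$ and $\chi\tilde q$ satisfy the bounds of $\Phi$ multiplied by $N^{-1}\eta^{-\eps}$, by Lemma \ref{lemeig}.
\end{itemize}
Every error term has a factor $O(1/N)$, and two derivatives can be shared between its two kernels. The only non-integrable factor is $\eta^{-1}$, in the term $\Psi^2$. It is compensated by the vanishing at $\eta=0$ of the error in $r^2\Lambda$. This proves \eqref{quad}.

\textbf{Step 3: a bound for $M$.} We split the multipliers with $\hat\chi$ to read off the sizes of the fields. For $\eta\ge1$, $\Psi$ is a field of size $C\eta^{-3/2}$. For $\eta\le1$,
$$\Psi=\Psi'+K_\eta*\nu,\qquad K_\eta(\xi)=2\beta(\xi)\log\frac2{\xi^2+\eta^2}\ge0,$$
where $\Psi'$ is a field of size $C$. Here $\beta\ge0$ is a smooth cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. In particular $|\Psi|\le CM\log(2/\eta)$ for $\eta\le1$.

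Since $|\kappa|\ge1/N$, the fields $p,q$ have size $C\sqrt N\max(1,\eta^{-\eps})$. They also satisfy
\begin{equation}\label{pq}
|p|+|q|\le CM\log N.
\end{equation}
Indeed, their kernels are bounded by $C(1+|\xi|)^{-8}$, and $\sum_{0<|k|\le3N/4}|\kappa|^{-3}|c_k|\le C(\cD N\log N)^{1/2}$. Finally, $N$-smallness gives $\langle\Psi^2\rangle\le C(1+\eta)^{-3}$.

Take $\delta=0$. By \eqref{Lam}, \eqref{F} and \eqref{pq},
$$|\cF_\eta|\le Ce^{|\Psi|/N}\big(N^{-1}(1+\eta)^2|\Psi|^3+N^{-1+\eps}M\Psi^2+N^{-2+\eps}|\Psi|\big).$$
So $|\cL_3|+|\cL_3^0|\le CN^{-1+\eps}M$. Since $c_{\pm1}=0$, we also have
\begin{equation}\label{mean}
\fint\rho v=\fint e^{i\theta}B,\qquad B=V(e^\psi-1-\psi)+N^{-3}q\,(e^\psi-1),
\end{equation}
and this is $O(N^{-3})$ by Lemma \ref{lemsmall}. Now \eqref{ray} and \eqref{quad} give $N\cD\le CN^\eps M$. By the definition of $M$, it follows that
$$M\le CN^\eps.$$

\textbf{Step 4: the nonlinear part.} From now on $\delta=N^{-1/2}$. We claim that
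\begin{equation}\label{nonlin}
\cL_3-\cL_3^0\ge-CN^{-1/2+C\eps}\cS.
\end{equation}
We divide each field by its size, and separate real and imaginary parts. For $\eta\ge1$, \eqref{F} shows that $\cF_\eta$, as a function of these normalized fields, has $C^2$ norm at most $CN^{-1/2+C\eps}\eta^{-3/2}$ on the ball of radius $CM$. Corollary \ref{corCB} settles this range.

For $\eta\le1$ the kernel $K_\eta$ is too singular for this argument, and we use concavity. By \eqref{Lam} and \eqref{pq}, for all $\Psi\ge-CM$,
$$\partial_\Psi^2\cF_\eta=\Lambda(e^\psi-1)+e^\psi\big(-\delta+O(N^{-1+C\eps})\big)\le0.$$
This is the reason for introducing $\delta$. So $y\mapsto\cF_\eta(\Psi'+y,p,q)-\cF_\eta(\Psi',p,q)$ is concave on $[0,\infty)$, and it vanishes at $0$. The field $m=\beta(\cdot/2)*\nu$ satisfies $m(\xi)\ge\nu([\xi-1,\xi+1])$. We apply Jensen's inequality to the sub-probability measure $\nu/m(\xi)$ on this interval, and then average in $\xi$. We get
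$$\langle\cF_\eta(\Psi,p,q)\rangle\ge\langle\cF_\eta(\Psi',p,q)\rangle+\frac1{2\pi}\int_{-1}^1\E\big[\mathcal G_{\xi,\eta}(\Psi',m,p,q)\big](t+\xi)\,d\xi,$$
where
$$\mathcal G_{\xi,\eta}(\Psi',m,p,q)=K_\eta(\xi)\int_0^1\partial_\Psi\cF_\eta\big(\Psi'+y\,mK_\eta(\xi),p,q\big)\,dy.$$
For $\nu_N$ this is an \emph{equality}, since at most one atom contributes, and then $m=1$. The right side involves only fields. As functions of the normalized fields, $\cF_\eta$ and $\mathcal G_{\xi,\eta}$ have $C^2$ norm at most $CN^{-1/2+C\eps}\eta^{-C\eps}$ on the ball of radius $CM$, because $K_\eta\le C\log(2/\eta)$. We apply Corollary \ref{corCB} and integrate in $\eta$. This proves \eqref{nonlin}.

\textbf{Step 5: the mean value, and conclusion.} We return to \eqref{mean}. Since $1=\chi_0*\nu-\omega$ and $\E e^{it/N}=\bar c_1=0$,
$$|\langle e^{i\xi/N}B\rangle|\le\frac1{2\pi}\int\chi_0(\xi)\,\E|B(t+\xi)-B^0(\xi)|\,d\xi+\langle\omega^2\rangle^{1/2}\sup_\xi|B|.$$
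We estimate the difference $B(t+\xi)-B^0(\xi)$ by the mean value theorem and Lemma \ref{lemfield}(c). For the singular part we use the vector-valued case, with the kernel $t\mapsto K_\eta(t+\cdot)\in L^1(-2\pi,2\pi)$. Its Lipschitz constant is at most $\|K_\eta'\|_1\le C\log(2/\eta)$. With \eqref{omega}, we obtain
$$|\langle e^{i\xi/N}B\rangle|\le CN^{-2+C\eps}\min(\eta^{-1/2},\eta^{-3/2})\sqrt\cS.$$
Hence $N^5|\fint\rho v|^2\le CN^{-1+C\eps}\cS$. Together with \eqref{ray}, \eqref{quad} and \eqref{nonlin}, this gives
$$c\,\cS\le CN^{-1/2+C\eps}\cS.$$
As $\eps$ was chosen small, $\cS=0$ for all large $N$.
\end{proof}

\begin{corollary}
For $N\ge N_0$, a convex set with the same area, the same $\lambda_1$ and the same $\mu_1$ as a regular $N$-gon is congruent to it.
\end{corollary}

This may be compared with \cite{EG}, where regular polygons are recognized among piecewise smooth convex sets from their whole Dirichlet or Neumann spectrum.

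\subsection{Some remarks and a conjecture}
Our arguments work near the point $A$. The first two items of \cite[Conjecture 1]{FH} remain open for $\ell\ge\ell_0$ and $N<N_0$. We have not treated the third item, which predicts a transition from isosceles triangles to rectangles at some value of $\ell$. We only observe that the right isosceles triangle and the $2\times1$ rectangle give the same point $(5\pi^2/2,\pi^2/2)$ of the diagram, and that all rectangles satisfy $y(x-y)=\pi^4$. This suggests the following precise form of the part concerning rectangles.

\begin{conjecture}
If $\Omega\in\mathcal K$ and $x(\Omega)>5\pi^2/2$, then $|\Omega|^2\mu_1(\Omega)\big(\lambda_1(\Omega)-\mu_1(\Omega)\big)\le\pi^4$, with equality only for rectangles.
\end{conjecture}

\end{document}
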